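# Global Extremum Seeking in Planar Quasi-Concave Fields Using Three Memoryless Robots and One Comparison Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a memoryless extremum seeking law is proposed for three single-integrator point robots on a plane. The robots measure their relative positions. Their only information about the field is one shared bit, which tells whether the lead robot has the weakest reading and selects one of two fixed linear feedbacks. The field is assumed to be continuous, to decrease strictly along rays from the source, and to have bounded convex superlevel sets. We prove that, from every non-collinear start, (i) all three robots converge to the source, (ii) the area of the superlevel set they have reached decays exponentially, at a rate that is the same for all such fields, and (iii) the formation acquires the size and shape of this set up to an absolute factor. These conclusions tolerate sampling and delay of the bit up to a fixed bound. For concave fields and reading errors with a known bound $\eta$, two of the robots eventually stay within $C\eta$ of the maximum value, with $C$ absolute, and the formation does not collapse. A second law, which works in rounds and also measures the volume of the formation, gives (i) and (ii) for $n+1$ robots in $\mathbb R^n$.

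## I. Introduction

Source seeking asks mobile sensors to find the maximizer of an unknown field from point measurements. Most designs estimate a gradient and follow it. Their guarantees therefore depend on the smoothness and curvature of a field that the designer does not know.

Classical extremum seeking [2] obtains the gradient from a dither, which leaves a residual oscillation. The unbiased schemes of [3] remove this oscillation by a decaying dither and a growing demodulation gain, so the controller is time-varying. Dither-free single-vehicle laws use the time derivative of the reading [4] or a stored sequence of line searches [5].

A team can sample the field at several places at once [6], [7]. Skobeleva, Fidan, Ugrinovskii and Petersen [1] studied the smallest planar team that yields a static gradient estimate. Their three robots acquire a prescribed triangle and reach a neighbourhood of the source, provided that a linear matrix inequality is feasible. This inequality is a small-gain condition. It forces $\nabla^2f(x^*)\prec-2G_HI$, where $G_H$ bounds the variation of the Hessian over the whole plane. Michael et al. [8] prove convergence to a neighbourhood for fields with a Lipschitz gradient that satisfy the Polyak–Łojasiewicz inequality. Wang and Sitaldin [9] show that sensing on a circle of fixed radius cannot avoid a gradient bias. The conclusion of [1] proposes letting the formation rotate and change size, in order to treat non-concave fields.

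The analogous idea in numerical optimization is the Nelder–Mead method [10]. It can fail on smooth strictly convex functions of two variables [11]. A restricted planar version converges on $C^2$ functions with positive definite Hessian and bounded level sets [12]. Rates that depend only on the dimension are attained by the zeroth-order ellipsoid method of Nemirovski and Yudin [13], which was adapted to comparisons in [14]. Recent comparison methods assume regular level sets [15] or smoothness [16]. All of these algorithms store data and choose trial points separately from the stored state. A static feedback cannot do so, since its only state is the positions of its sensors.

We keep the three robots, the kinematics and the static feedback of [1], but let the field determine the shape of the formation. In contrast with the control schemes above:

1. The field need only be continuous and quasi-concave, with bounded superlevel sets and strict decrease away from the source.
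2. With exact readings, convergence is exact from every non-collinear start. The gains and the exponential rate, measured by the area of superlevel sets, do not depend on the field.
3. The feedback uses one bit, and needs no dither, internal state, compass or common unit of length.

To our knowledge, no memoryless three-robot law was known to have properties 1 and 2, even with real-valued readings.

Several ingredients are borrowed. One of the two modes is cyclic pursuit with unequal gains [17], and we use the standard contraction of convex hulls under consensus dynamics [18]. The exclusion of a cone behind the worst vertex of a simplex comes from [13]. Measuring progress by cuts through an inscribed body is in the spirit of [19]. Potentials that combine the volume of a level set with a step size appear in the analysis of evolution strategies [20]. The main new step is Lemma 3: a distant good point can never be swept past by the rotating formation, and this forces the formation to grow.

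Section II states the problem. Section III gives the control law and the results. Section IV contains examples and Section V concludes. The longer proofs are in the Appendix.

## II. Problem Definition

Three agents $A_0,A_1,A_2$, of which $A_0$ is the lead, move according to
$$\dot x_i(t)=v_i(t),\qquad x_i(t)\in\mathbb R^2,\quad i\in\{0,1,2\}.\tag{1}$$
A source at an unknown point $x^*$ generates an unknown field $f$. We write $f^*=f(x^*)$, $f_i(t)=f(x_i(t))$ and
$$S(\ell)=\{x: f(x)\ge\ell\}.$$
The area or volume of a set $Z$ is denoted by $|Z|$. The dimension is $n=2$, except in Section III-F and the corresponding proof.

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ has the following properties.

(i) It is continuous, and strictly decreasing along every ray issuing from $x^*$.

(ii) For every $x$, the set $S(f(x))$ is convex and bounded.

Every concave function with a unique maximizer satisfies Assumption 1. So does any continuous strictly increasing transformation of such a function.

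**Problem 1.** Find a feedback
$$v_i=\sum_j k_{ij}(\sigma)(x_j-x_i),\tag{2}$$
where $\sigma$ is a single bit computed from the current readings, such that $x_i(t)\to x^*$ for all $i$. The same gains must work for every field satisfying Assumption 1 and every non-collinear initial formation.

Within the class (2), these resources cannot be reduced. The agents stay in their initial affine hull, so three agents and a non-collinear start are necessary. Without the bit, the motion would not depend on $f$. Moreover, by Liouville's formula the area of the formation decays at most exponentially, so the team cannot converge faster than exponentially.

## III. Simultaneous Extremum Seeking and Formation Adaptation

### A. Superlevel Sets of the Field

The following facts take the place of Taylor expansions.

**Proposition 1.** Let Assumption 1 hold.

(i) Every $S(\ell)$ is convex, and the minimum of $f$ over a simplex is attained at a vertex.

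(ii) No point $x$ is interior to $S(f(x))$.

(iii) If a convex body $Z$ is symmetric about $x$, then $|Z\setminus S(f(x))|\ge|Z|/2$.

(iv) If $\ell_k\le f^*$ and $|S(\ell_k)|\to0$, then $\operatorname{diam}S(\ell_k)\to0$.

*Proof.* The segment $[x,x']$ lies in $S(\min(f(x),f(x')))$, which gives (i). Moving from $x$ away from $x^*$ strictly lowers $f$, which gives (ii). Hence $S(f(x))$ has a supporting hyperplane at $x$. This hyperplane bisects $Z$, which gives (iii). For (iv), each $S(\ell)$ with $\ell<f^*$ has positive volume, so $\ell_k\to f^*$. As $\ell\uparrow f^*$, the compact sets $S(\ell)$ decrease to $\{x^*\}$. ∎

### B. Control Algorithm

Let the readings $\hat f_i$ satisfy $|\hat f_i-f_i|\le\eta$ for a known $\eta\ge0$. The bit is
$$\sigma=\begin{cases}1,&\hat f_0<\min(\hat f_1,\hat f_2)-3\eta,\\0,&\text{otherwise.}\end{cases}\tag{3}$$
For exact readings, $\eta=0$ and $\sigma=1$ means that the lead has the weakest reading. With $\delta=1/20$, the control law is
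$$\begin{aligned}
v_0&=2\sigma(x_2-x_0)+(1-\sigma)(x_0-x_1),\\
v_1&=\sigma(x_0-x_1)+(1-\sigma)\,\delta\,(x_2-x_1),\\
v_2&=\sigma(x_1-x_2).
\end{aligned}\tag{4}$$
When $\sigma=1$, the agents chase one another cyclically. When $\sigma=0$, the lead runs away from its pursuer $A_1$. Since (4) is linear in the relative positions, each agent can evaluate it in its own frame and units.

We use a solution concept that covers sliding, sampling and delay together. Set $d(t)=\min(f_1(t),f_2(t))-f_0(t)$, and define the closed sets
$$\mathcal T_1=\{t:d(t)\ge\eta\},\qquad\mathcal T_0=\{t:d(t)\le5\eta\}.$$
Rule (3) can return the value $j$ only at times in $\mathcal T_j$. Fix $h=0.01$. An *execution* is a measurable function $\sigma:[0,\infty)\to[0,1]$, together with the corresponding solution of (1), (4), such that for almost every $t\ge h$,
$$\begin{aligned}
\sigma(t)>0&\ \Longrightarrow\ [t-h,t]\cap\mathcal T_1\ne\emptyset,\\
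\sigma(t)<1&\ \Longrightarrow\ [t-h,t]\cap\mathcal T_0\ne\emptyset.
\end{aligned}\tag{5}$$

Every Filippov solution of (1), (3), (4) with exact readings is an execution. So is every sample-and-hold implementation in which the common bit in use is at most $h$ time units old. Such an implementation switches only at the update times. Relative positions are assumed exact and current throughout. Multiplying (4) by a gain $k$ multiplies all rates by $k$ and replaces $h$ by $h/k$.

### C. Invertibility of $R(t)$

Let $R=[\,x_0-x_1,\ x_2-x_1\,]$ and $\Delta(t)=\operatorname{conv}\{x_0(t),x_1(t),x_2(t)\}$. By (4),
$$\dot R=R\,(\sigma F_1+(1-\sigma)F_0),\qquad
F_1=\begin{bmatrix}-3&-1\\2&-1\end{bmatrix},\quad
F_0=\begin{bmatrix}1&0\\-\delta&-\delta\end{bmatrix}.\tag{6}$$
From now on the initial positions are non-collinear. Since $|\Delta|=|\det R|/2$, Liouville's formula gives
$$\frac{d}{dt}\ln|\Delta|=-4\sigma+0.95(1-\sigma).\tag{7}$$
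Thus $R(t)$ is invertible at every finite time, and no two agents meet.

A fixed point $z$ of the plane has formation coordinates $b_z=(u,y)^T=R^{-1}(z-x_1)$. They satisfy
$$\dot b_z=\sigma\begin{bmatrix}3u+y-1\\y-2u\end{bmatrix}+(1-\sigma)\begin{bmatrix}-u\\\delta(u+y-1)\end{bmatrix}.\tag{8}$$

### D. Convergence Analysis

A delayed bit lets the lead overshoot a level curve. We therefore work with the trimmed triangles
$$\Delta_a(t)=\operatorname{conv}\{x_1+e^{-a}(x_0-x_1),\ x_1,\ x_2\},\qquad0\le a\le\ln2.$$
They decrease with $a$, and satisfy $\Delta_0=\Delta$ and $|\Delta_a|\ge|\Delta|/2$. Let $\mu(t)=\min_if_i(t)$, which is the minimum of $f$ on $\Delta(t)$.

The next three lemmas hold for every execution, under Assumption 1 and for any $\eta\ge0$. A constant is called *absolute* if it does not depend on $f$, $\eta$, the initial positions or the execution.

**Lemma 1.** Let $s\le t$ and $\tau=\int_s^t\sigma$. If $a\ge0$ and $a+1.05(t-s-\tau)\le a'\le\ln2$, then $\Delta_{a'}(t)\subset\Delta_a(s)$. If also $t-s\le1$, then every point of $\Delta_{a'}(t)$ has all three barycentric coordinates at least $\tau^2/15$ in $\Delta_a(s)$.

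The second lemma shows that the formation retains any level it has reached, although it stores no readings.

**Lemma 2.** Let $0\le a\le0.5$, and suppose $f\ge\ell$ on $\Delta_a(s)$. Then:

(i) $f\ge\ell-100\eta(t-s)$ on $\Delta_{a+0.1}(t)$ for all $t\ge s$;

(ii) $\mu(t')\ge\ell-405\eta$ for some $t'\in[s,s+4]$.

The third lemma shows that either the formation grows, or all good points are near it and it moves into its own interior.

**Lemma 3.** There are absolute constants $T\ge96$ and $M$ such that the following hold whenever $|\Delta(s+T)|<2|\Delta(s)|$.

(i) If $f(z)\ge f_0(t)$ for all $t\in\mathcal T_1\cap[s,s+T]$, then $\|b_z(t)\|\le M$ on $[s,s+T]$.

(ii) There are times $s+4\le t_1<t_2\le s+T-4$ such that every point of $\Delta_{0.5}(t_2)$ has all barycentric coordinates at least $\epsilon=1/20000$ in $\Delta_{0.1}(t_1)$.

Define the superlevel set reached by time $t$ as
$$K(t)=S\Big(\max_{0\le s\le t}\mu(s)\Big).$$
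These sets are compact and convex, decrease with $t$, and contain $x^*$. They are used only in the analysis. Our main result is the following.

**Theorem 1.** There are absolute constants $\lambda,C>0$ with the following property. Let $f$ satisfy Assumption 1, let $\eta=0$, and let the initial positions be non-collinear. With $T$ from Lemma 3, put
$$t_0=T\Big(2+\log_2\frac{|K(0)|}{|\Delta(0)|}\Big).$$
Then every execution satisfies the following.

(i) For all $t\ge0$, $\Delta_{0.1}(t)\subset K(t)$, and $\|x_i(t)-x^*\|\le2\operatorname{diam}K(t)$ for $i=0,1,2$.

(ii) For all $t\ge0$,
$$|K(t)|\le|K(0)|\,e^{-\lambda(t-t_0)}.\tag{9}$$
Consequently $x_i(t)\to x^*$ and $v_i(t)\to0$ for $i=0,1,2$.

(iii) For all $t\ge t_0$, the set $K(t)$ lies in the triangle obtained by dilating $\Delta(t)$ about its centroid by the factor $C$.

A badly placed or badly shaped initial formation thus costs only a logarithmic transient. After it, (i) and (iii) say that the formation has the size and shape of the current superlevel set up to an absolute factor, however elongated that set is.

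**Corollary 1.** Under the hypotheses of Theorem 1, the following hold.

(i) Suppose that $c_1\|x-x^*\|^p\le f^*-f(x)\le c_2\|x-x^*\|^p$ near $x^*$, for some $c_1,c_2,p>0$. Then $\|x_i(t)-x^*\|=O(e^{-\lambda t/2})$ for all $i$, and every agent travels a finite distance. This applies if $f$ is $C^2$ near $x^*$ and $\nabla^2f(x^*)\prec0$.

(ii) If $f$ is concave, then for $i=1,2$ and all $t\ge0$,
$$f^*-f_i(t)\le(f^*-\mu(0))\,e^{-\lambda(t-t_0)/2}.$$

*Proof.* In case (i), small superlevel sets lie between concentric discs whose radii have a bounded ratio. Hence $\operatorname{diam}K(t)=O(|K(t)|^{1/2})$, and by (4) the speeds obey the same bound.

In case (ii), let $r=(f^*-\max_{s\le t}\mu(s))/(f^*-\mu(0))$. Concavity gives $x^*+r(K(0)-x^*)\subset K(t)$, so $r^2\le|K(t)|/|K(0)|$. Now use (9) and $x_1(t),x_2(t)\in K(t)$. ∎

### E. Measurement Errors

With exact readings the formation shrinks to a point. A positive margin in (3) handles reading errors and also keeps the agents apart.

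**Theorem 2.** There is an absolute constant $C'$ with the following property. Let $f$ be concave and satisfy Assumption 1, and let $\eta>0$. Every execution from a non-collinear start satisfies, for all sufficiently large $t$,
$$\Delta_{0.1}(t)\subset S(f^*-C'\eta),\qquad|\Delta(t)|\ge|S(f^*-\eta)|/C'.$$
In particular, $f^*-f_i(t)\le C'\eta$ for $i=1,2$, and the distances between the agents stay bounded away from zero.

The errors may be adversarial. The theorem therefore also covers exact readings of any field that is uniformly within $\eta$ of such a concave field.

The order $\eta$ cannot be improved by any algorithm. Let $e_1$ be the first coordinate vector. The two fields $-\|x\pm\eta e_1\|$ can both produce the readings $-\|x\|$, and every point has a gap of at least $\eta$ in one of them.

### F. Higher Dimensions

For $n\ge2$, consider $n+1$ agents that move in synchronous rounds. The law below is different from (4). It still uses one bit and no memory, but its gains also depend on the volume of the formation.

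Let $B$ be the closed unit ball. Choose affinely independent points $p_1,\dots,p_n\in B$ with first coordinate $-1/2$ and centroid $-e_1/2$. Choose $\rho\in(0,1)$ with $\rho B\subset\operatorname{conv}\{e_1,p_1,\dots,p_n\}$. Set
$$L=2\cdot8^n\rho^{-2n},\qquad p_0=Le_1,\qquad H(w)=\tfrac L2e_1+\tfrac18\operatorname{diag}(L,1,\dots,1)\,w.$$

The open cone $\mathcal C=\{\sum_{i\ge1}c_i(p_0-p_i):c_i>0\}$ contains a closed spherical cap, and finitely many rotated copies of this cap cover the unit sphere. Hence there are rotations $Q_0,\dots,Q_{m-1}$ and a number $M_n$ such that
$$\|w\|>M_n\ \Longrightarrow\ w\in Q_j(p_0+\mathcal C)\ \text{ for some }j.\tag{10}$$
Repeating rotations if necessary, assume that $\kappa=\rho^{1/m}\ge1/2$. Indices of rotations are taken modulo $m$.

Affinely independent positions determine an invertible affine map $g$ with $g(p_i)=x_i$. Let $j=\lfloor\ln|\det g|/(n\ln\kappa)\rfloor$, where $\det g$ is the determinant of the linear part. In each round, agent $i$ moves to $g^+(p_i)$, where
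$$g^+=\begin{cases}g\circ(\kappa Q_j^{-1}Q_{j+1}),&f_0<\min_{i\ge1}f_i,\\g\circ H,&\text{otherwise.}\end{cases}\tag{11}$$
Each displacement is a linear combination of relative positions. Its coefficients are determined by the bit and the current volume.

**Theorem 3.** For every $n\ge2$ there are constants $\beta_n,\lambda_n>0$ with the following property. Let $f$ satisfy Assumption 1, let the readings be exact, and let the initial positions be affinely independent. Let $g_k$ be the map in round $k$ under (11), and put $D_k=g_k(B)$ and $K_k=S(\min_{D_k}f)$. Then the sets $K_k$ decrease, and
$$|K_k|\le|K_0|\,\big(4|K_0|/|D_0|\big)^{\beta_n}e^{-\lambda_nk}.$$
In round $k$, all agents are within $(L+1)\operatorname{diam}K_k$ of $x^*$, and this bound tends to zero.

## IV. Examples

The following examples are consequences of the theorems. No simulations are reported.

*Gaussian fields.* Let $f(x)=\exp(-(x-x^*)^TP(x-x^*))$ with $P\succ0$. Up to a factor, this includes the first field simulated in [1]. For $\eta=0$, the fields $f$ and $\ln f$ have the same executions. By Corollary 1(ii), $(x_i-x^*)^TP(x_i-x^*)$ decays at a rate of at least $\lambda/2$ for $i=1,2$, whatever the condition number of $P$.

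*A sharp ridge.* The field $f(\xi_1,\xi_2)=-|\xi_1|-N|\xi_2|$, $N>0$, has no gradient on either axis. Corollary 1 gives the same exponent for every $N$.

*McKinnon's function.* Let $-f=c\,\xi_1^2+\xi_2+\xi_2^2$, with $c=360$ for $\xi_1\le0$ and $c=6$ for $\xi_1>0$. From a suitable triangle, the Nelder–Mead method converges to the non-stationary origin [11]. Law (4) converges exponentially to the maximizer $(0,-1/2)$ from every non-degenerate triangle.

## V. Conclusion

Three memoryless robots, switched between two linear feedbacks by one comparison bit, find the source of every planar field satisfying Assumption 1. The exponential rate in (9) and the tolerated delay are the same for all such fields.

The constants $\lambda$, $C$, $C'$ and $T$ produced by the proofs are extremely conservative and should not be used for tuning. The formation cannot be prescribed, and fields with non-convex superlevel sets are covered only as bounded perturbations in Theorem 2. We leave open the best rate, the extension to unicycles, and whether the volume measurement can be dropped for $n\ge3$.

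## Appendix

### A. Proof of Lemma 1

For $r\in[s,t]$, put
$$\theta(r)=\exp\Big(-a-(1+\delta)\int_s^r(1-\sigma)\Big)\in[\tfrac12,1],\qquad\tilde x=x_1+\theta(x_0-x_1).$$
Substituting (4) gives
$$\begin{aligned}
\dot{\tilde x}&=\sigma\Big[2\theta(x_2-\tilde x)+\tfrac{(1-\theta)(2\theta-1)}{\theta}(x_1-\tilde x)\Big]+(1-\sigma)\delta\big[(1-\theta)(x_2-\tilde x)+\theta(x_1-\tilde x)\big],\\
\dot x_1&=\sigma\theta^{-1}(\tilde x-x_1)+(1-\sigma)\delta(x_2-x_1),\\
\dot x_2&=\sigma(x_1-x_2).
\end{aligned}$$
All weights are nonnegative. In each equation they sum to at most $2$; in the first bracket the sum is $3-1/\theta$. The weights along the cycle $\tilde x\to x_2\to x_1\to\tilde x$ are at least $\sigma$.

The $3\times3$ coefficient matrix $G(r)$ of this system therefore has zero row sums and satisfies $G+2I\ge\sigma\Pi$ entrywise, where $\Pi$ is a cyclic permutation matrix. By the Peano–Baker series, the transition matrix from $s$ to $t$ is stochastic and is entrywise at least
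$$e^{-2(t-s)}\big(I+\tau\Pi+\tfrac12\tau^2\Pi^2\big).$$
For $t-s\le1$, each entry is at least $e^{-2}\tau^2/2\ge\tau^2/15$. The triangle $\operatorname{conv}\{\tilde x,x_1,x_2\}$ equals $\Delta_a(s)$ at time $s$ and contains $\Delta_{a'}(t)$ at time $t$. Both claims follow. ∎

### B. Proof of Lemma 2

Let $\psi(t)$ be the minimum of $f$ on $\Delta_{a+0.1}(t)$. This triangle contains $x_1$ and $x_2$, so
$$\mu(t)\ge\psi(t)-5\eta\qquad\text{for }t\in\mathcal T_0.\tag{12}$$

(i) For $t\le s+0.05$, Lemma 1 gives $\psi(t)\ge\ell$. For larger $t$, let $t'$ be the last point of $(\mathcal T_0\cup\{s\})\cap[s,t-0.05]$. By (5), $\sigma=1$ almost everywhere on $(t'+h,t-0.05]$. Hence $\int_{t'}^t(1-\sigma)\le0.06$, and Lemma 1 gives $\Delta_{a+0.1}(t)\subset\Delta_a(t')$.

If $t'=s$, then $\psi(t)\ge\ell$. Otherwise $t'\in\mathcal T_0$, and (12) gives
$$\psi(t)\ge\mu(t')\ge\psi(t')-5\eta\ge\psi(t')-100\eta(t-t').$$
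Induction over intervals of length $0.05$ proves (i).

(ii) If $\mathcal T_0$ meets $[s,s+4]$, the claim follows from (i) and (12). Otherwise $\sigma=1$ almost everywhere on $[s+h,s+4]$. This mode leaves the point $(x_0+2x_1+2x_2)/5$ fixed, and $F_1$ has eigenvalues $-2\pm\mathrm i$. Between the times $s+h$ and $t'=s+h+\pi$, the formation is therefore scaled about that point by $-e^{-2\pi}$.

In the formation coordinates of time $s+h$, each agent at time $t'$ is then within $0.002$ of $(0.2,0.4)$ in each coordinate. So it lies in
$$\{u\ge0,\ y\ge0,\ 2u+y\le1\}=\Delta_{\ln2}(s+h)\subset\Delta_{a+0.1}(s+h).$$
By (i), $\mu(t')\ge\ell-\eta$. ∎

### C. Proof of Lemma 3

*Step 1: angular dynamics.* Write $b=b_z=\|b\|(\cos\phi,-\sin\phi)^T$. From (8),
$$\dot\phi=\frac{y\dot u-u\dot y}{\|b\|^2}=\sigma\omega_1(\phi)+(1-\sigma)\omega_0(\phi)+r,\qquad|r|\le\frac1{\|b\|},\tag{13}$$
where
$$\omega_1=\frac{2u^2+2uy+y^2}{\|b\|^2},\qquad\omega_0=-\frac{u(0.05u+1.05y)}{\|b\|^2}.$$
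We have $0.38\le\omega_1\le2.62$ and $|\omega_0|\le1$. Hence $|\dot\phi|\le3$ when $\|b\|\ge3$. On the arc $J=[0.04,0.045]$, taken modulo $2\pi$, we have $\tan\phi<1/21$ and therefore $\omega_0\le0$.

*Step 2: an auxiliary function.* The quadratic form
$$\|b\|^2(0.95\,\omega_1+4.1\,\omega_0)=1.695u^2-2.405uy+0.95y^2$$
is positive definite, because $2.405^2<4\cdot1.695\cdot0.95$. So there is an absolute $\nu\in(0,0.05]$ with $0.95+4.1\,\omega_0/\omega_1\ge2\nu$ for all $\phi$.

Choose a continuous $2\pi$-periodic function $\chi\ge0$, supported in $J$, with $\int_0^{2\pi}\chi=\int_0^{2\pi}4.1/\omega_1$. There is then a $2\pi$-periodic $C^1$ function $W$ with $W'=4.1/\omega_1-\chi$. Since $\chi\omega_0\le0$,
$$0.95+W'\omega_0\ge2\nu\ \text{ everywhere},\qquad-4+W'\omega_1=0.1\ge2\nu\ \text{ outside }J.\tag{14}$$
Fix $M_0=\max(3,\max|W'|/\nu)$. Fix an integer $T\ge96$ with
$$\nu(T-h)-4h-2\max|W|\ge\ln2,$$
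and put $M=(1+M_0)e^{4T}$.

*Step 3: the lead escapes on $J$.* Let $z$ be as in (i), and suppose that $\|b\|>M$ at some time in $[s,s+T]$. By (8), $\|\dot b\|\le4\|b\|+1$. So $\|b\|\ge M_0$ throughout this interval.

Let $t\in[s+h,s+T]$ satisfy $\phi(t)\in J$, and let $t'\in[t-h,t]$. Then $\phi(t')\in[0.01,0.075]$ modulo $2\pi$. At time $t'$ we therefore have $y<0$ and $u+y>1$. The identity
$$x_0=\frac{z+(u+y-1)x_1+(-y)x_2}{u}$$
places $x_0$ in the interior of the non-degenerate triangle $\operatorname{conv}\{z,x_1,x_2\}$.

If $t'$ were in $\mathcal T_1$, all three vertices would lie in $S(f_0(t'))$, contradicting Proposition 1(ii). Thus $[t-h,t]$ misses $\mathcal T_1$. By (5), $\sigma(t)=0$ for almost every such $t$.

*Step 4: growth.* Combining Step 3 with (7), (13) and (14) gives
$$\frac d{dt}\big(\ln|\Delta|+W(\phi)\big)\ge2\nu-\frac{\max|W'|}{M_0}\ge\nu$$
almost everywhere on $[s+h,s+T]$. On $[s,s+h]$, the function $\ln|\Delta|$ drops by at most $4h$. The choice of $T$ now gives $|\Delta(s+T)|\ge2|\Delta(s)|$, contrary to the hypothesis. This proves (i).

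*Step 5: motion into the interior.* By (7) and the hypothesis,
$$\int_s^{s+T}\sigma>\frac{0.95T-\ln2}{4.95}\ge\frac T6.$$
The integral over $[s+4,s+T-4]$ is therefore at least $T/6-8\ge T/12$. Split that interval into at most $3T$ pieces of length $1/3$. One piece $[t_1,t_2]$ has $\int\sigma\ge1/36$. Lemma 1 with $a=0.1$ and $a'=0.5$ gives (ii), since $15\cdot36^2<20000$. ∎

### D. Proof of Theorem 1

We use an elementary fact about sequences.

**Lemma 4.** Let $c>0$ and $\gamma\in(0,1)$. Let $V_N$ be nonincreasing, with $0<U_N\le2V_N$ and $U_{N+1}\ge\gamma U_N$. Suppose that, for each $N$, either $U_{N+1}\ge2U_N$ or $V_{N+1}\le V_N/(1+c)$. Then
$$V_N\le V_0\,(2^{1-N}V_0/U_0)^\beta,$$
where $\beta>0$ depends only on $c$ and $\gamma$.

*Proof.* Choose $\vartheta\in(0,1)$ with $(2/\gamma)^\vartheta\le1+c$. In either case, one step multiplies $V_NU_N^{-\vartheta}$ by at most $2^{-\vartheta}$. Hence
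$$V_N^{1-\vartheta}\le2^\vartheta V_NU_N^{-\vartheta}\le2^{\vartheta(1-N)}V_0U_0^{-\vartheta}.$$
Take $\beta=\vartheta/(1-\vartheta)$. ∎

*Part (i).* Apply Lemma 2(i), with $a=0$ and $\eta=0$, at a time $s\le t$ that maximizes $\mu$ on $[0,t]$. This gives $\Delta_{0.1}(t)\subset K(t)$. The lead lies within $(e^{0.1}-1)\operatorname{diam}K(t)$ of $\Delta_{0.1}(t)$, which gives the distance bound. It also follows that $|\Delta(t)|\le2|K(t)|$.

*Part (ii).* Call a window $[s,s+T]$, with $s=NT$, *growing* if $|\Delta(s+T)|\ge2|\Delta(s)|$. Consider a window that is not growing.

For $z\in K(s+T)$ and $t\in\mathcal T_1\cap[s,s+T]$, we have $f_0(t)=\mu(t)\le f(z)$. So Lemma 3(i) applies to every such $z$, and yields
$$|K(s+T)|\le2\pi M^2|\Delta(t)|\qquad\text{for }t\in[s,s+T].\tag{15}$$

Take $t_1,t_2$ from Lemma 3(ii), and put $\Gamma=\Delta_{0.1}(t_1)\subset K(s)$. Let $x$ minimize $f$ on $\Delta_{0.5}(t_2)$. By Lemma 2(ii), $K(s+T)\subset S(f(x))$.

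The body $Z=x+\epsilon(\Gamma-\Gamma)$ is symmetric about $x$. It lies in $\Gamma$, because the barycentric coordinates of its points differ from those of $x$ by at most $\epsilon$. Also $|Z|\ge\epsilon^2|\Gamma|\ge\epsilon^2|\Delta(t_1)|/2$. Proposition 1(iii) and (15) give
$$|K(s)|-|K(s+T)|\ge\frac{\epsilon^2}{4}|\Delta(t_1)|\ge\frac{\epsilon^2}{8\pi M^2}|K(s+T)|.$$

Lemma 4 therefore applies to $V_N=|K(NT)|$ and $U_N=|\Delta(NT)|$, with $\gamma=e^{-4T}$. Taking $N=\lfloor t/T\rfloor$ gives (9) with $\lambda=\beta\ln2/T$. Convergence of the positions and velocities follows from Proposition 1(iv), part (i) and (4).

*Part (iii).* Let $q=|\Delta|/|K|\le2$. A growing window at least doubles $q$, so some window that is not growing ends by time $t_0$. By (15), $q\ge1/(2\pi M^2)$ at the end of every window that is not growing. The same bound then holds at the ends of all later windows. By (7),
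$$q(t)\ge q_*:=e^{-4T}/(2\pi M^2)\qquad\text{for }t\ge t_0.$$
A point $z\in K(t)$ and any side of $\Delta_{0.1}(t)$ span a triangle inside $K(t)$. The barycentric coordinates of $z$ in $\Delta_{0.1}(t)$ are therefore at most $2/q_*$ in absolute value, and those in $\Delta(t)$ are at most $6/q_*$. This proves (iii) with $C=1+18/q_*$. ∎

### E. Proof of Theorem 2

Below, $C_1,C_2,\dots$ are absolute constants. Put $S_\eta=S(f^*-\eta)$, and let $E(t)$ be the maximum of $f^*-f$ on $\Delta_{0.1}(t)$. Lemma 2(ii), followed by Lemma 2(i) with $a=0$, gives
$$E(t)\le\max_{\Delta_{0.5}(s')}(f^*-f)+C_1\eta\qquad\text{for }s'+4\le t\le s'+T.\tag{16}$$
Set $X_N=1+E(NT)/\eta$ and $q_N=|\Delta(NT)|/|S_\eta|$. By concavity, $\Delta_{0.1}(NT)\subset x^*+X_N(S_\eta-x^*)$. Together with (16), this gives
$$q_N\le2X_N^2,\qquad X_{N+1}\le X_N+C_1.\tag{17}$$

Consider a window $[s,s+T]$, $s=NT$, that is not growing. On $\mathcal T_1$ we have $f_0\le f^*-\eta$. So Lemma 3(i) applies to every $z\in S_\eta$, and
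$$q_{N+1}\ge1/(2\pi M^2).\tag{18}$$

Take $t_1,t_2$ from Lemma 3(ii). Since $\|b_{x^*}(t_1)\|\le M$, the barycentric coordinates of $x^*$ in $\Gamma=\Delta_{0.1}(t_1)$ are at most $1+2M$. Put $\zeta=\epsilon/(1+2M)$. Every $x\in\Delta_{0.5}(t_2)$ can then be written as $\zeta x^*+(1-\zeta)x'$ with $x'\in\Gamma$. By concavity, $f^*-f(x)\le(1-\zeta)E(t_1)$. Applying (16) from $s$ to $t_1$, and from $t_2$ to $s+T$, gives
$$X_{N+1}\le(1-\zeta)X_N+C_2.\tag{19}$$

If $j$ consecutive growing windows start at index $N$, then (17) gives
$$2^jq_N\le2(X_N+C_1j)^2.$$
Every such run is therefore finite. If the run follows a window that is not growing, (18) implies $j\le C_3(1+\ln X_N)$.

Let $X$ and $X^+$ be the values of $X_N$ at the ends of two successive windows that are not growing. By (17) and (19),
$$X^+\le(1-\zeta)X+C_4(1+\ln X)\le(1-\zeta/2)X+C_5.$$
These values are eventually below an absolute constant. So are the lengths of the runs between them, and hence all $X_N$. Lemma 2(ii) and Lemma 2(i), applied from the start of the preceding window, extend the bound to $E(t)/\eta$ for all large $t$.

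Growing windows preserve the bound (18), and by (7) the area drops by at most a factor $e^{-4T}$ within a window. This gives the area bound. Finally, a triangle with bounded diameter and area bounded below has all its sides bounded below. ∎

### F. Proof of Theorem 3

*Step 1: nesting and cuts.* We claim that
$$g_{k+1}(\kappa^{-1}B)\subset K_k.\tag{20}$$
In the first case of (11), the left side equals $D_k$. In the second case, $x_0\in K_k$, because $f_0\ge\min_{i\ge1}f_i$ and $x_1,\dots,x_n\in D_k$. A point of $H(2B)$ has first coordinate in $[L/4,3L/4]$, and its component orthogonal to $e_1$ has norm at most $1/4$. Hence $H(2B)\subset\operatorname{conv}(B\cup\{p_0\})$. Since $\kappa^{-1}\le2$, (20) follows.

In particular $K_{k+1}\subset K_k$. Let $x$ minimize $f$ on $D_{k+1}$. By (20), the copy of $D_{k+1}$ scaled by $\kappa^{-1}-1$ and centred at $x$ lies in $K_k$. Proposition 1(iii) gives
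$$|K_k|-|K_{k+1}|\ge\tfrac12(\kappa^{-1}-1)^n|D_{k+1}|.\tag{21}$$

*Step 2: blocks of $2m$ rounds.* Number the rounds of a block from $0$. The first case of (11) multiplies $|D|$ by $\kappa^n$, and the second by $2\rho^{-2n}$. Thus $|D_{2m}|\ge\rho^{2n}|D_0|$ always, and $|D_{2m}|\ge2|D_0|$ if the second case occurs.

Suppose that only the first case occurs. Then the index $j$ increases by exactly one in each round. With $j$ its initial value and $\bar g=g_0\circ Q_j^{-1}$,
$$g_k=\bar g\circ(\kappa^kQ_{j+k}),\qquad0\le k\le2m.$$
Let $\ell$ be the largest reading of the lead in rounds $0,\dots,m-1$. In the round $k$ where it is attained, the whole simplex of agents lies in $S(\ell)$. This simplex contains $\bar g(\kappa^k\rho B)$, which contains $\bar g(\rho^2B)=D_{2m}$. Hence $K_{2m}\subset S(\ell)$.

Suppose now that $z=\bar g(w)\in S(\ell)$ with $\|w\|>M_n$. By (10), $w\in Q_{j+k}(p_0+\mathcal C)$ for some $0\le k<m$. Since $p_0\in\mathcal C$, we have $p_0+\mathcal C\subset\kappa^k(p_0+\mathcal C)$, and so $z\in g_k(p_0+\mathcal C)$. In round $k$, the lead is then interior to $\operatorname{conv}\{z,x_1,\dots,x_n\}\subset S(f_0)$. This contradicts Proposition 1(ii). Therefore
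$$|K_{2m}|\le M_n^n|D_0|=M_n^n\rho^{-2n}|D_{2m}|.$$
Together with (21) for the last round of the block, this gives $|K_0|\ge(1+c_n)|K_{2m}|$, where $c_n>0$ depends only on $n$.

*Step 3: conclusion.* Apply Lemma 4 to the volumes of $K_k$ and $D_k$ at the ends of blocks, with $\gamma=\rho^{2n}$. This gives the stated bound with $\lambda_n=\beta_n\ln2/(2m)$. The distance bound follows from $x^*\in K_k$, $g_k(B)\subset K_k$ and $x_0=g_k(Le_1)$. It tends to zero by Proposition 1(iv). ∎
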